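# A Tight Sauer–Shelah Lemma for Voting Classifiers and Real-Valued Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every real-valued class with worst-case Rademacher complexity at most $\sqrt{d/m}$ has, on any $m$ points, an $\ell_\infty$-cover of radius $\gamma$ and size $(2+\gamma^2m/d)^{O(d/\gamma^2)}$. This is tight. In particular, it determines the covering numbers of voting classifiers over a class of VC-dimension $d$, for which Høgsgaard and Larsen gave a bound with an extra $(\ln\ln)^2$ factor in the exponent. We also prove the single-logarithm covering bound asked for by Alon, Ben-David, Cesa-Bianchi and Haussler and by Rudelson and Vershynin, with linear dependence on the dimension, for every class whose fat shattering dimension grows polynomially. The proofs rest on a real-valued version of Haussler's packing lemma, which we derive from a new container lemma.

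## 1 Introduction

Many generalization bounds are proved by counting the ways in which a class can behave on a finite sample. For a hypothesis class $\mathcal H\subseteq\{-1,1\}^{\mathcal X}$ of VC-dimension $d$, the Sauer–Shelah lemma [Sau72, She72] bounds this count by $(em/d)^d$ on $m\ge d$ points. Boosting algorithms such as AdaBoost [FS97] instead output a *voting classifier*, a member of the set $\Delta(\mathcal H)$ of convex combinations of hypotheses. Margin theory [SFBL98] analyzes such a function through its values up to a precision $\gamma$.

The count is then replaced by a covering number. For $\mathcal F\subseteq\mathbb R^{\mathcal X}$ and a finite $X\subseteq\mathcal X$, let $\mathcal N_\infty(X,\mathcal F,\gamma)$ be the smallest size of a set $N\subseteq\mathbb R^X$ such that every $f\in\mathcal F$ has some $g\in N$ with $\max_{x\in X}|f(x)-g(x)|\le\gamma$.

The first general bound on this quantity is due to Alon, Ben-David, Cesa-Bianchi and Haussler [ABCH97]. For $[-1,1]$-valued classes and $|X|=m$, they showed that
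$$\ln \mathcal N_\infty(X,\mathcal F,\gamma)=O\big(v\ln^2(m/\gamma)\big),$$
where $v$ is the fat shattering dimension of $\mathcal F$ at a scale proportional to $\gamma$. They asked whether the second logarithm is needed. Rudelson and Vershynin [RV06, Theorem 4.4] removed most of it. For every $0<\varepsilon<1$, they proved
$$\ln \mathcal N_\infty(X,\mathcal F,\gamma)=O\left(v\ln\Big(\frac{2m}{v\gamma}\Big)\ln^{\varepsilon}\Big(\frac{2m}{v}\Big)\right),\qquad v=\mathrm{fat}_{c\varepsilon\gamma}(\mathcal F),\tag{1}$$
and they asked whether the last factor can be dropped.

Høgsgaard and Larsen [HL25] made (1) the basis of their margin bound. They clipped the functions in $\Delta(\mathcal H)$ to a range of order $\gamma$, bounded the fat shattering dimension through Rademacher complexity, and optimized $\varepsilon$. This gave a cover whose size has logarithm
$$O\left(\frac d{\gamma^2}\,\ln\Big(\frac{\gamma^2m}{d}\Big)\ln^2\Big(\ln\frac{\gamma^2m}{d}\Big)\right).\tag{2}$$
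Without its last factor, (2) would be the Sauer–Shelah bound for dimension $d/\gamma^2$. Later margin bounds avoid this factor in special cases: for finite $\mathcal H$ [LS25], and when no training point has small margin [Høg26]. Neither work improves the covering bound.

Covering bounds with a single logarithm are known when the class has additional structure. Examples are linear classes over Hilbert spaces or spaces of type 2, and convex hulls of finite classes with $\ln|\mathcal H|$ in place of $d$ [Car85, BPST89, Zha02].

For general classes, recent works [AMMSW26, AHMW26] sharpen the relation between the radius of the cover and the scale of the dimension. The first also proves that the logarithm of the covering number is $O(\ln m)$ for a fixed class and scale, as $m\to\infty$. To our knowledge, (1) remains the best general bound that is linear in the dimension.

Nor can the problem be reduced to the binary one in general. Every binary class that agrees with large-margin halfspaces outside their margins has VC-dimension growing with the ambient dimension [BKT26].

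**New Covering Bounds.** Our first result is a Sauer–Shelah lemma in terms of Rademacher complexity. For a sequence $S=(x_1,\dots,x_k)$, possibly with repetitions, and independent uniform signs $\sigma_i$, let
$$\mathrm{Rad}(\mathcal F,S)=\mathbb E_\sigma\sup_{f\in\mathcal F}\sum_{i=1}^k\sigma_if(x_i),\qquad \mathfrak R_m(\mathcal F)=\frac1m\sup_{S\in\mathcal X^m}\mathrm{Rad}(\mathcal F,S).$$
We write $\mathrm{Ln}(x)=\ln\max\{x,e\}$.

**Theorem 1.** *There is a universal constant $C$ such that the following holds. Let $\mathcal F\subseteq\mathbb R^{\mathcal X}$, $m\in\mathbb N$ and $d>0$ satisfy $\mathfrak R_m(\mathcal F)\le\sqrt{d/m}$. Then for every set $X$ of at most $m$ points and every $\gamma>0$,*
$$\ln\mathcal N_\infty(X,\mathcal F,\gamma)\le C\,\frac d{\gamma^2}\,\mathrm{Ln}\Big(\frac{\gamma^2m}d\Big).$$
*Moreover, for every $q\ge1$ and every distribution $\mu$ on $X$, the class has an $L_q(\mu)$-cover of radius $\gamma$ and size at most $\exp(Cqd/\gamma^2)$.*

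The theorem assumes no convexity, no bound on the range and no geometry. For voting classifiers it gives the optimal bound, and clipping is no longer needed.

**Corollary 2.** *For every class $\mathcal H$ of VC-dimension at most $d$, where $d\ge1$, every set $X$ of $m$ points and every $\gamma>0$,*
$$\ln\mathcal N_\infty(X,\Delta(\mathcal H),\gamma)=O\left(\frac d{\gamma^2}\,\mathrm{Ln}\Big(\frac{\gamma^2m}d\Big)\right).$$
*Whenever $\gamma\le1/8$ and $d/\gamma^2\le m\le e^{d/8}$, some such $\mathcal H$ and $X$ attain this bound up to a universal constant.*

Our second result removes the factor $\ln^\varepsilon$ from (1) whenever the fat shattering dimension grows at most polynomially below the scale $\gamma$.

**Theorem 3.** *For every $\beta\ge1$ there is a constant $C_\beta$ such that the following holds. Let $\mathcal F\subseteq[-1,1]^{\mathcal X}$, $0<\gamma\le1$ and $v\ge1$ satisfy $\mathrm{fat}_s(\mathcal F)\le v(\gamma/s)^\beta$ for all $0<s\le\gamma$. Then for every set $X$ of $m$ points,*
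$$\ln\mathcal N_\infty(X,\mathcal F,\gamma)\le C_\beta\, v\,\mathrm{Ln}\Big(\frac m{v\gamma}\Big).$$

Our proof uses the growth condition in an essential way. We make no claim about classes whose dimension is controlled at only one scale.

Both theorems follow from a comparison between $L_1$ and $L_\infty$. For a class $\mathcal F$ on a finite set $X$, let $\mathcal M_1(\mathcal F,s)$ be the largest size of a subset of $\mathcal F$ whose pairwise $L_1(\mu)$-distances exceed $s$, maximized over distributions $\mu$ on $X$.

**Theorem 4.** *For every $\beta\ge1$ there is a constant $C_\beta$ such that the following holds. Let $|X|=m$, $\mathcal F\subseteq\mathbb R^X$, $\gamma>0$ and $D\ge1$ satisfy*
$$\ln\mathcal M_1(\mathcal F,s)\le D(\gamma/s)^\beta\qquad\text{for all }0<s\le\gamma.\tag{3}$$

*(a) Let $\mu$ be a distribution on $X$ and let $0<\varepsilon\le1$. If all distinct $f,g$ in a set $G\subseteq\mathcal F$ satisfy $\mu(|f-g|>\gamma)>\varepsilon$, then $\ln|G|\le C_\beta D\,\mathrm{Ln}(1/\varepsilon)$.*

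*(b) $\ln\mathcal N_\infty(X,\mathcal F,\gamma)\le C_\beta D\,\mathrm{Ln}(m/D)$.*

Part (a) is the real-valued counterpart of Haussler's packing lemma [Hau95], and part (b) is that of the Sauer–Shelah lemma. The constants produced by the proof are very large, and we have not tried to reduce them.

**Consequence for Margins.** Inserting Corollary 2 into the argument of [HL25] removes the iterated logarithm from their generalization bound at every level of empirical margin loss. Let $\mathcal L_{\mathcal D}(f)=\Pr_{(x,y)\sim\mathcal D}[yf(x)\le0]$, and let $\mathcal L^\gamma_S(f)$ be the fraction of examples in $S$ with $yf(x)\le\gamma$.

**Corollary 5.** *Let $\mathcal H$ have VC-dimension $d\ge1$, let $\mathcal D$ be a distribution on $\mathcal X\times\{-1,1\}$ and let $0<\delta<1$. With probability at least $1-\delta$ over $\mathbf S\sim\mathcal D^m$, all $0<\gamma\le1$ and $f\in\Delta(\mathcal H)$ satisfy*
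$$\mathcal L_{\mathcal D}(f)\le\mathcal L^\gamma_{\mathbf S}(f)+O\Big(\sqrt{\mathcal L^\gamma_{\mathbf S}(f)\,\Lambda}+\Lambda\Big),\qquad \Lambda=\frac{d\,\mathrm{Ln}(\gamma^2m/d)}{\gamma^2m}+\frac{\ln(e/\delta)}m.$$

## 2 Proof Overview and Notation

Most of the work goes into Theorem 4(a), and this section explains how we prove it. After dividing all functions by $\gamma$, we may take $\gamma=1$. The assumption becomes
$$\ln\mathcal M_1(\mathcal F,s)\le Ds^{-\beta}\qquad\text{for all }0<s\le1.\tag{4}$$

Call a set $G\subseteq\mathcal F$ *$(t,\varepsilon)$-separated under $\mu$* if $\mu(|f-g|>t)>\varepsilon$ for all distinct $f,g\in G$. Let $E(t,\varepsilon)$ be the largest value of $\ln|G|$ over all such sets and all distributions $\mu$ on $X$. This quantity is non-increasing in $\varepsilon$. A $(t,\varepsilon)$-separated set has pairwise $L_1(\mu)$-distances above $t\varepsilon$, so
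$$E(t,\varepsilon)\le D(t\varepsilon)^{-\beta}\qquad\text{for all }0<t,\varepsilon\le1.\tag{5}$$
Writing $\varepsilon=e^{-p}$, we want to improve the dependence on $p$ from exponential to linear.

**Splitting into Rounds.** Suppose that $E(t,e^{-p'})\le ADt^{-\beta}p'$ is already known for smaller values $p'$. Take a separated set $G$ and a large constant $K$. Cluster $G$ so that every function is close to its center outside an *exceptional set* of measure $e^{-\Theta(p/K)}$. Then condition the measure on the exceptional set and repeat. After $K$ rounds, the sequence of centers identifies the function.

This alone does not close the induction. Each round costs a constant times $ADt^{-\beta}p/K$, so together the rounds lose a constant factor. Two further ideas turn this loss into a gain.

**Containers.** The exceptional sets differ from function to function. We show that one set of small measure, a *container*, nearly contains the exceptional sets of an $\exp(-O_\beta(Dt^{-\beta}p))$ fraction of the functions. The important point is that this cost does not involve $A$.

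To find the container, we repeatedly restrict to the functions that are exceptional at one chosen point. We measure progress by a generating function of Rademacher averages. The outline follows the container method [BMS15, ST15], and containers for halfspaces appear in [BKMS21]. Our potential is an averaged relative of the counts of shattered sets used in [Paj85, ABCH97, RV06, AHHM21].

**Counting All Rounds at Once.** Once the containers are fixed, all surviving functions go through the same $K$ measures. We discard the boundaries of the clusters by ball growing, as in metric Ramsey theory [BLMN05], so that functions in different clusters are far apart.

Any two survivors are then far apart under one of the $K$ measures, and hence also under their average. Averaging changes the measure of separation only from $e^{-\Theta(p/K)}$ to $e^{-\Theta(p/K)}/K$. We can therefore count the survivors at the price of one round instead of $K$ rounds.

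**Failure of Previous Approaches.** Informally, the proof of (1) divides a gap of size $\gamma$ among $1/\varepsilon$ thresholds. Making $\ln^\varepsilon m$ constant requires about $\ln\ln m$ thresholds. For voting classifiers, the resulting change of scale costs the factor $(\ln\ln m)^2$ seen in (2).

Our recursion also passes to finer scales, but each step gains a factor $K$ that we are free to choose. Under (4), a large enough constant $K$ pays for the change of scale.

**Organization of Paper.** Section 3 proves the packing bound, assuming the container lemma, which is proved in Section 4. Section 5 derives Theorems 1, 3 and 4. Section 6 treats voting classifiers.

## 3 Bound on Packing Numbers

Throughout this section, $X$ is finite and $\mathcal F\subseteq\mathbb R^X$ is a non-empty class satisfying (4) with $D,\beta\ge1$. We prove the following theorem.

**Theorem 6.** *There is a constant $A$, depending only on $\beta$, such that $E(t,e^{-p})\le ADt^{-\beta}p$ for all $0<t\le1$ and $p\ge1$.*

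It follows from the next lemma, which is the recursion outlined above.

**Lemma 7.** *Let $R,K$ be positive integers, $0<t\le1$ and $p\ge K\ln(50RK)$. Then*
$$E(t,e^{-p})\le E\Big(\frac t{8R},e^{-5p/K}\Big)+\frac KR\,E\Big(\frac t8,e^{-5p/K}\Big)+608\,K\,128^\beta Dt^{-\beta}p.$$

We first deduce the theorem and then return to the lemma.

*Proof of Theorem 6.* Set
$$R=\lceil15\cdot8^\beta\rceil,\qquad K=\lceil15(8R)^\beta\rceil,\qquad p_0=K\ln(50RK),$$
$$A=\max\{e^{\beta p_0},\ 3\cdot608\,K\,128^\beta\}.$$
We prove by induction on $n\ge0$ that the bound holds for all $0<t\le1$ and $1\le p\le2^np_0$. For $n=0$ it follows from (5).

For the inductive step, let $p_0<p\le2^{n+1}p_0$. Then $1\le5p/K\le2^np_0$, so the induction hypothesis applies to both occurrences of $E$ on the right-hand side of Lemma 7. This gives
$$E(t,e^{-p})\le Dt^{-\beta}p\left(\frac{5(8R)^\beta}KA+\frac{5\cdot8^\beta}RA+608\,K\,128^\beta\right).$$
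Each of the three terms in the parentheses is at most $A/3$. ∎

The proof of Lemma 7 uses three ingredients. The first produces well-separated clusters. Given a distribution $\nu$ and numbers $s,\theta>0$, say that $f$ and $g$ are *$j$-close* if
$$\nu(|f-g|>js)\le j\theta.$$
If $f,g$ are $j$-close and $g,h$ are $j'$-close, then $f,h$ are $(j+j')$-close. In particular, $j$-close functions are also $(j+1)$-close.

**Lemma 8.** *Let $R$ be a positive integer with $Rs\le1$ and $R\theta\le1$, and let $G\subseteq\mathcal F$ be finite and non-empty. There are a set $G'\subseteq G$ and a map $c:G'\to G$ such that:*

1. *$\ln|G'|\ge\ln|G|-E(Rs,R\theta)/R$;*
2. *every $f\in G'$ is $2R$-close to $c(f)$;*
3. *if $c(f)\ne c(g)$, then $f$ and $g$ are not $1$-close.*

The second ingredient is the container lemma. Families in this lemma are indexed, so a function may occur several times and is counted with multiplicity.

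**Lemma 9.** *Let $\nu$ be a distribution on $X$, and let $0<\alpha\le1/2$, $0<\eta\le1$ and $B\ge1$. Let $\mathcal U$ be a finite non-empty family of functions $u:X\to[0,1]$ such that $\mathbb E_\nu u\le\alpha$ for all $u\in\mathcal U$, and*
$$\mathrm{Rad}(\mathcal U,S)\le|S|/8+B\quad\text{for every finite sequence $S$ in $X$.}$$
*Then there are a set $W\subseteq X$ with $\nu(W)\le5\sqrt\alpha$ and a subfamily $\mathcal U'$ with $|\mathcal U'|\ge(\eta/2)^{19B}|\mathcal U|$ such that*
$$\nu(\{x:u(x)=1\}\setminus W)\le\eta\qquad\text{for all }u\in\mathcal U'.$$

The third ingredient verifies the Rademacher condition for the functions to which we apply Lemma 9. Define
$$\phi_t(z)=\min\{\max\{4z/t-1,0\},1\}.$$
This function is $(4/t)$-Lipschitz. It equals $0$ for $z\le t/4$ and equals $1$ for $z\ge t/2$.

**Lemma 10.** *For $0<t\le1$ and every finite sequence $S$ in $X$, the class $\mathcal V=\{\phi_t(|f-g|):f,g\in\mathcal F\}$ satisfies*
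$$\mathrm{Rad}(\mathcal V,S)\le|S|/8+16D(128/t)^\beta.$$

We now combine the three lemmas and prove them afterwards.

*Proof of Lemma 7.* Let $\varepsilon=e^{-p}$, and let $G$ be a non-empty set that is $(t,\varepsilon)$-separated under $\mu$. It is finite by (5). Set
$$s=\frac t{8R},\qquad\rho=e^{-2p/K},\qquad\theta=\frac{\rho^2}{50R},$$
$$\alpha=2R\theta,\qquad\eta=\frac\varepsilon8,\qquad B=16D(128/t)^\beta.$$
Then $5\sqrt\alpha=\rho$. The assumption on $p$ gives
$$\rho\le1/2,\qquad R\theta\ge\theta/K\ge e^{-5p/K},\qquad\eta/2\ge e^{-2p}.\tag{6}$$

*The rounds.* We construct sets $X=X_0\supseteq X_1\supseteq\cdots$ and non-empty sets $G=G_0\supseteq G_1\supseteq\cdots$. We stop at the first index $k$ for which $k=K$ or $\mu(X_k)=0$. Thus $1\le k\le K$.

In round $i<k$, let $\nu_i=\mu(\cdot\mid X_i)$. Apply Lemma 8 to $G_i$ with $\nu_i,s,\theta$, and let $G_i'$ and $c_i$ be the result. For $f\in G_i'$, put $u_f=\phi_t(|f-c_i(f)|)$. Since $2Rs=t/4$, part 2 of Lemma 8 gives
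$$\mathbb E_{\nu_i}u_f\le\nu_i(|f-c_i(f)|>t/4)\le2R\theta=\alpha.$$
By Lemma 10, the family $(u_f)_{f\in G_i'}$ meets the conditions of Lemma 9. Let $W$ be the resulting container, let $G_{i+1}\subseteq G_i'$ index the resulting subfamily, and set $X_{i+1}=X_i\cap W$. Then $\mu(X_{i+1})\le\rho\,\mu(X_i)$, and
$$\nu_i\big(\{|f-c_i(f)|\ge t/2\}\setminus X_{i+1}\big)\le\eta\qquad\text{for all }f\in G_{i+1}.\tag{7}$$
The size bounds in Lemmas 8 and 9, together with (6), show that
$$\ln|G_{i+1}|\ge\ln|G_i|-\frac1RE(t/8,e^{-5p/K})-38Bp.\tag{8}$$

*The centers identify a survivor.* Suppose that $f,g\in G_k$ have $c_i(f)=c_i(g)$ for every $i<k$. Consider a point of $X_i\setminus X_{i+1}$ where $|f-g|>t$. At this point, one of the two functions differs from their common center in round $i$ by more than $t/2$. Hence (7) gives
$$\mu(|f-g|>t)\le\mu(X_k)+\sum_{i<k}2\eta\,\mu(X_i)\le e^{-2p}+4\eta\le\varepsilon.$$
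Here we used $\mu(X_i)\le2^{-i}$, and that $\mu(X_k)$ is either zero or at most $\rho^K=e^{-2p}$. Since $G$ is $(t,\varepsilon)$-separated, it follows that $f=g$.

*Counting the survivors.* Any two distinct $f,g\in G_k$ therefore have different centers in some round $i$. By part 3 of Lemma 8, they satisfy $\nu_i(|f-g|>s)>\theta$. So $G_k$ is $(s,\theta/K)$-separated under the single distribution $\frac1k\sum_{i<k}\nu_i$. By (6),
$$\ln|G_k|\le E\big(t/(8R),e^{-5p/K}\big).$$
Adding the losses (8) from at most $K$ rounds proves the lemma. ∎

*Proof of Lemma 8.* Let $N=\exp(E(Rs,R\theta))$. Start with $U=G$ and $G'=\emptyset$, and repeat the following step while $U$ is non-empty.

A maximal $(Rs,R\theta)$-separated subset of $U$ under $\nu$ has at most $N$ members, and every element of $U$ is $R$-close to one of them. So some $h\in U$ is $R$-close to at least $|U|/N$ elements of $U$. Let $U_j$ be the set of elements of $U$ that are $j$-close to $h$. Since $|U_{2R}|\le|U|\le N|U_R|$, some $j\in\{R,\dots,2R-1\}$ satisfies
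$$|U_{j+1}|\le N^{1/R}|U_j|.$$
Add $U_j$ to $G'$, set $c(f)=h$ for $f\in U_j$, and remove $U_{j+1}$ from $U$.

Every step keeps at least an $N^{-1/R}$ fraction of what it removes, which proves part 1. Part 2 holds because $j\le2R$. For part 3, any element of $U$ that is $1$-close to a member of $U_j$ lies in $U_{j+1}$. It is therefore removed in this step and cannot enter a later cluster. ∎

*Proof of Lemma 10.* Let $k=|S|$, which we may assume is positive, and let $D'=D(128/t)^\beta$. By (4), a maximal separated subset of $\mathcal F$ gives a cover of radius $t/128$ and size at most $e^{D'}$ in the $L_1$-norm of the empirical distribution of $S$.

Replace $f$ and $g$ by their nearest members of this cover. This changes $\sum_i\sigma_i\phi_t(|f(x_i)-g(x_i)|)$ by at most $(4/t)\cdot2(t/128)k=k/16$.

At most $e^{2D'}$ vectors in $[0,1]^k$ remain. The standard maximal inequality bounds the Rademacher average of $M$ such vectors by $\sqrt{2k\ln M}$. Therefore
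$$\mathrm{Rad}(\mathcal V,S)\le k/16+2\sqrt{kD'}\le k/8+16D'.\qquad∎$$

## 4 Containers for Sparse Functions

We now prove Lemma 9, keeping its notation. For a non-empty subfamily $\mathcal A\subseteq\mathcal U$ and a finite sequence $S$, define
$$w(\mathcal A,S)=\alpha^{\,2|S|-8\,\mathrm{Rad}(\mathcal A,S)},\qquad\Psi(\mathcal A)=\sum_{k=0}^\infty\ \mathbb E_{\mathbf S\sim\nu^k}\,w(\mathcal A,\mathbf S).$$
For the empty family, both quantities are defined to be zero. Since $\alpha<1$, they can only decrease when we pass to a subfamily.

The empty sequence contributes $1$ to $\Psi(\mathcal A)$, and the Rademacher assumption gives $w(\mathcal A,S)\le\alpha^{|S|-8B}$. Thus every non-empty $\mathcal A$ satisfies
$$1\le\Psi(\mathcal A)\le\frac{\alpha^{-8B}}{1-\alpha}\le\alpha^{-9B}.\tag{9}$$

For $x\in X$, let $\mathcal A_x=\{u\in\mathcal A:u(x)=1\}$. The next lemma says that, for a typical point $x$, passing to $\mathcal A_x$ removes most of the potential.

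**Lemma 11.** *Every non-empty $\mathcal A\subseteq\mathcal U$ satisfies $\mathbb E_{\mathbf x\sim\nu}\Psi(\mathcal A_{\mathbf x})\le5\alpha\,\Psi(\mathcal A)$.*

Before proving it, we show how it yields the container.

*Proof of Lemma 9.* For non-empty $\mathcal A$, let
$$W(\mathcal A)=\{x\in X:\Psi(\mathcal A_x)>\sqrt\alpha\,\Psi(\mathcal A)\}.$$
Lemma 11 and Markov's inequality give $\nu(W(\mathcal A))\le5\sqrt\alpha$.

Start with $\mathcal A=\mathcal U$. If at least half of the members $u\in\mathcal A$ satisfy $\nu(\{u=1\}\setminus W(\mathcal A))\le\eta$, stop and return these members together with $W(\mathcal A)$. Otherwise,
$$\sum_{x\notin W(\mathcal A)}\nu(x)\,|\mathcal A_x|=\sum_{u\in\mathcal A}\nu(\{u=1\}\setminus W(\mathcal A))>\frac\eta2|\mathcal A|.$$
So there is a point $x\notin W(\mathcal A)$ with $|\mathcal A_x|\ge(\eta/2)|\mathcal A|$. Replace $\mathcal A$ by $\mathcal A_x$ and repeat.

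Each replacement leaves the family non-empty and multiplies $\Psi$ by at most $\sqrt\alpha$. By (9), there are at most $18B$ replacements. The returned family therefore has size at least $\frac12(\eta/2)^{18B}|\mathcal U|\ge(\eta/2)^{19B}|\mathcal U|$. ∎

*Proof of Lemma 11.* Fix $S=(x_1,\dots,x_k)$. For each $\sigma\in\{-1,1\}^k$, choose $u_\sigma\in\mathcal A$ maximizing $\sum_i\sigma_iu(x_i)$, and let $\bar u_S=\mathbb E_\sigma u_\sigma$. Call a point $x$ *light for $S$* if $\bar u_S(x)\le1/4$. Since $\mathbb E_\nu\bar u_S\le\alpha$, the points that are not light have measure at most $4\alpha$.

Let $x$ be light and suppose $\mathcal A_x\ne\emptyset$. We bound the Rademacher average on the extended sequence $(S,x)$ from below. When the sign attached to $x$ is $+1$, use the best function in $\mathcal A_x$. When it is $-1$, use $u_\sigma$. This gives
$$\begin{aligned}\mathrm{Rad}(\mathcal A,(S,x))&\ge\tfrac12\big(\mathrm{Rad}(\mathcal A_x,S)+1\big)+\tfrac12\big(\mathrm{Rad}(\mathcal A,S)-\bar u_S(x)\big)\\&\ge\mathrm{Rad}(\mathcal A_x,S)+\tfrac38,\end{aligned}$$
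where the second inequality uses $\mathcal A_x\subseteq\mathcal A$ and $\bar u_S(x)\le1/4$. By the definition of $w$, it follows that
$$w(\mathcal A_x,S)\le\alpha\,w(\mathcal A,(S,x)).$$
This inequality also holds when $\mathcal A_x$ is empty.

At points that are not light, we use $w(\mathcal A_x,S)\le w(\mathcal A,S)$. Combining the two cases,
$$\mathbb E_{\mathbf x\sim\nu}\,w(\mathcal A_{\mathbf x},S)\le\alpha\,\mathbb E_{\mathbf x\sim\nu}\,w(\mathcal A,(S,\mathbf x))+4\alpha\,w(\mathcal A,S).$$
Now average over $S\sim\nu^k$ and sum over $k\ge0$. The two terms on the right contribute $\alpha(\Psi(\mathcal A)-1)$ and $4\alpha\Psi(\mathcal A)$, respectively. ∎

## 5 Final Upper Bounds

We first turn the packing bound into an $\ell_\infty$-cover. We then verify condition (3) from Rademacher complexity and from fat shattering.

*Proof of Theorem 4.* Rescale so that $\gamma=1$. Part (a) follows from Theorem 6 with $t=1$ and $p=\mathrm{Ln}(1/\varepsilon)$.

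For part (b), let $\mu$ be uniform on $X$, let $\varepsilon=\min\{1,D/m\}$, and let $G\subseteq\mathcal F$ be a maximal $(1,\varepsilon)$-separated set under $\mu$. By part (a), $\ln|G|\le AD\,\mathrm{Ln}(m/D)$. By maximality, every $f\in\mathcal F$ is within $1$ of some $g\in G$ outside a set $T\subseteq X$ with $|T|\le D$.

The number of possible sets $T$ is at most $(em/D)^D$ when $m\ge D$, and at most $2^D$ otherwise. In both cases it is at most $\exp(2D\,\mathrm{Ln}(m/D))$.

It remains to cover $\mathcal F$ on a fixed non-empty $T$. Apply (4) with $s=1$ and the uniform distribution on $T$. This gives at most $e^D$ functions such that every $f$ satisfies $\sum_{x\in T}|f(x)-h(x)|\le|T|$ for one of them, $h$. Round $f-h$ towards zero on $T$ to get a vector $z\in\mathbb Z^T$. Then $\|z\|_1\le|T|$, and $h+z$ is within $1$ of $f$ on $T$. There are at most $2^{|T|}\binom{2|T|}{|T|}\le8^D$ such vectors $z$.

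The functions that equal $g$ outside $T$ and $h+z$ on $T$ thus form a cover of radius $1$. Its size has logarithm at most $(A+3+\ln8)D\,\mathrm{Ln}(m/D)$. ∎

For Theorem 1 we use Sudakov's inequality [LT91, Section 3.3]. It states that if a finite set $V\subseteq\mathbb R^n$ has pairwise Euclidean distances at least $a$, and $\mathbf g$ is a standard Gaussian vector, then
$$\mathbb E\max_{y\in V}\langle\mathbf g,y\rangle\ge c\,a\sqrt{\ln|V|}$$
for a universal constant $c>0$.

*Proof of Theorem 1.* Let $r(k)=\sup_{S\in\mathcal X^k}\mathrm{Rad}(\mathcal F,S)$. This function is non-decreasing and subadditive, so $r(2m)\le2\sqrt{dm}$. We first show that
$$r(k)\le\sqrt{12dk}\qquad\text{for }0\le k\le2m.\tag{10}$$

A sum $\xi$ of $j$ independent signs has $\mathbb E\xi^2=j$ and $\mathbb E\xi^4\le3j^2$. Hölder's inequality therefore gives $\mathbb E|\xi|\ge\sqrt{j/3}$. Now repeat each point of a sequence of length $k$ exactly $j$ times. Each point receives a coefficient distributed as a uniform sign times an independent copy of $|\xi|$. By Jensen's inequality, $r(jk)\ge\sqrt{j/3}\,r(k)$. For $k\ge1$, choosing $j=\lfloor2m/k\rfloor\ge m/k$ proves (10).

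Next, take a distribution $\mu$ on $X$. Form a sequence $x_1,\dots,x_n$ with $\lceil m\mu(x)\rceil$ copies of each $x\in X$, so that $n\le2m$. A standard Gaussian can be written as
$$\mathbf g_i=\sigma_i\int_0^\infty\mathbf 1\{|\mathbf g_i|>z\}\,dz,$$
where the sign $\sigma_i$ is independent of $|\mathbf g_i|$. By (10) and Jensen's inequality,
$$\begin{aligned}\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^n\mathbf g_if(x_i)&\le\int_0^\infty\mathbb E\,r\big(|\{i:|\mathbf g_i|>z\}|\big)\,dz\\&\le\sqrt{24dm}\int_0^\infty\sqrt{\Pr[|\mathbf g_1|>z]}\,dz=O(\sqrt{dm}).\end{aligned}$$
Two functions at $L_1(\mu)$-distance above $s$ have Euclidean distance above $s\sqrt m$ on this sequence. Sudakov's inequality thus gives
$$\ln\mathcal M_1(\mathcal F|_X,s)\le C_0d/s^2\qquad\text{for all }s>0,\tag{11}$$
with a universal constant that we may take to satisfy $C_0\ge12$.

By (10) with $k=1$, the values of $\mathcal F$ at any one point lie in an interval of length $2\sqrt{12d}$. If $\gamma\ge\sqrt{12d}$, a single function therefore covers the class. Otherwise $D=C_0d/\gamma^2\ge1$, and (11) is condition (3) with $\beta=2$. Theorem 4(b) then gives the claimed $\ell_\infty$-cover.

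For the $L_q(\mu)$-cover, let $t_j=2^j\gamma$ and $\varepsilon_j=4^{-q(j+1)}$ for $j\ge0$. For each $j$ with $t_j<\sqrt{12d}$, take a maximal $(t_j,\varepsilon_j)$-separated set under $\mu$. Assign to every $f$ a member $g$ of this set with $\mu(|f-g|>t_j)\le\varepsilon_j$. By (11) and Theorem 4(a), the logarithm of the number of joint assignments is
$$O\Big(\sum_{j\ge0}\frac d{4^j\gamma^2}\,q(j+1)\Big)=O(qd/\gamma^2).$$

If $f$ and $f'$ have the same assignments, then $\mu(|f-f'|>2t_j)\le2\varepsilon_j$ for every $j\ge0$. For $t_j\ge\sqrt{12d}$, this holds because the event is empty. Hence
$$\mathbb E_\mu|f-f'|^q\le(2\gamma)^q+\sum_{j\ge0}2\varepsilon_j(4t_j)^q\le(2\gamma)^q+4\gamma^q\le(6\gamma)^q.$$
Keeping one function per joint assignment, and replacing $\gamma$ by $\gamma/6$, completes the proof. ∎

We turn to fat shattering. A class *$s$-shatters* $x_1,\dots,x_n$ if there are levels $r_1,\dots,r_n$ such that, for every $\sigma\in\{-1,1\}^n$, some $f$ in the class has $\sigma_i(f(x_i)-r_i)\ge s$ for all $i$. The largest such $n$ is $\mathrm{fat}_s$. Shattered points are necessarily distinct, since two copies of one point cannot realize both mixed sign patterns.

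We use the following theorem of Mendelson and Vershynin.

**Theorem 12** ([MV03, Theorem 1]). *There are universal constants $C\ge1$ and $0<c\le1$ with the following property. For every $[-1,1]$-valued class $\mathcal G$, every distribution $\mu$ and every $0<s<1$, the class has an $L_2(\mu)$-cover of radius $s$ and size at most $(2/s)^{C\,\mathrm{fat}_{cs}(\mathcal G)}$.*

Applying this directly to $\mathcal F$ would multiply our bound by $\ln(2/\gamma)$. To avoid that, we use the clipping idea of [HL25] at all heights simultaneously.

*Proof of Theorem 3.* Let $\tilde X=X\times\big(\frac\gamma2\mathbb Z\cap[-1,1]\big)$, which has at most $5m/\gamma$ points. For $f\in\mathcal F$, define
$$\tilde f(x,a)=\min\Big\{\max\Big\{\frac{2(f(x)-a)}\gamma,0\Big\},1\Big\},$$
and let $\tilde{\mathcal F}=\{\tilde f:f\in\mathcal F\}$.

Suppose that $\tilde{\mathcal F}$ $s$-shatters points $(x_i,a_i)$ with levels $r_i$. Then $s\le r_i\le1-s$. Undoing the clipping shows that $\mathcal F$ $(\gamma s/2)$-shatters the points $x_i$ with levels $a_i+\gamma r_i/2$. Hence $\mathrm{fat}_s(\tilde{\mathcal F})\le v(2/s)^\beta$ for $0<s\le1$.

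Functions at $L_1(\mu)$-distance above $s$ cannot share an $L_2(\mu)$-ball of radius $s/2$. So Theorem 12 gives
$$\ln\mathcal M_1(\tilde{\mathcal F},s)\le Cv\Big(\frac4{cs}\Big)^\beta\ln\frac4s=O_\beta\big(v\,s^{-\beta-1}\big)\qquad\text{for }0<s\le1.$$
Apply Theorem 4(b) at scale $1/3$, with exponent $\beta+1$ and with $D$ a sufficiently large multiple of $v$ depending only on $\beta$. This yields
$$\ln\mathcal N_\infty(\tilde X,\tilde{\mathcal F},1/3)=O_\beta\Big(v\,\mathrm{Ln}\frac m{v\gamma}\Big).$$

Finally, suppose that $f(x)-g(x)>\gamma$ for some $f,g\in\mathcal F$ and $x\in X$. Let $a$ be the smallest multiple of $\gamma/2$ with $a\ge g(x)$. Then $(x,a)\in\tilde X$, $\tilde g(x,a)=0$ and $\tilde f(x,a)=1$.

Every subset of $\mathcal F$ with pairwise $\ell_\infty$-distances above $\gamma$ on $X$ therefore has at most $\mathcal N_\infty(\tilde X,\tilde{\mathcal F},1/3)$ members. A maximal such subset is a cover of radius $\gamma$. ∎

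## 6 Voting Classifiers

It remains to prove Corollaries 2 and 5. In both proofs we use that $z\mapsto z\,\mathrm{Ln}(m/z)$ is non-decreasing on $(0,\infty)$.

*Proof of Corollary 2.* A linear functional has the same supremum over $\mathcal H$ as over $\Delta(\mathcal H)$. So $\mathfrak R_m(\Delta(\mathcal H))=\mathfrak R_m(\mathcal H)$, which is $O(\sqrt{d/m})$ by the classical chaining bound for VC classes [Dud78]. The upper bound now follows from Theorem 1.

For the lower bound, the assumptions give $64\le m\le e^{d/8}$, so $d\ge33$. Let $k=\lfloor d/(64\gamma^2)\rfloor\ge1$. Let $\mathcal H$ consist of $n=2^d$ independent uniform functions $h_1,\dots,h_n\in\{-1,1\}^X$. Its VC-dimension is at most $d$.

Fix a set $T\subseteq X$ of size $k$, and give $h_j$ the positive weight
$$a_j=\prod_{x\in T}(1+4\gamma h_j(x)).$$
These weights satisfy
$$\mathbb E a_j=1,\qquad\mathbb E[a_jh_j(x)]=4\gamma\mathbf 1_T(x),\qquad\mathbb Ea_j^2=(1+16\gamma^2)^k\le e^{d/4}.$$
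Consider the $m+1$ averages $\frac1n\sum_ja_j$ and $\frac1n\sum_ja_jh_j(x)$ for $x\in X$. By Chebyshev's inequality and a union bound, the probability that any of them deviates from its mean by more than $\gamma/8$ is at most
$$(m+1)\frac{64e^{d/4}}{\gamma^22^d}\le\frac{128\,m^2e^{d/4}}{2^d}\le128\Big(\frac{\sqrt e}2\Big)^d\le\frac12.$$
When no such deviation occurs, the voting classifier $f_T=\sum_ja_jh_j/\sum_ja_j$ is within $\gamma/4$ of $4\gamma\mathbf 1_T$ on all of $X$.

Some outcome of $\mathcal H$ thus has this property for at least half of the sets $T$. The corresponding functions $f_T$ have pairwise $\ell_\infty$-distances above $2\gamma$, so
$$\ln\mathcal N_\infty(X,\Delta(\mathcal H),\gamma)\ge k\ln(m/k)-\ln2.$$
Since $k\ge d/(128\gamma^2)$ and $m/k\ge64\gamma^2m/d\ge64$, this is the claimed lower bound. ∎

For the margin bound, we use the following form of the ghost-sample lemma of Høgsgaard and Larsen. Their statement has the covering number of a clipped class, which is no larger than the one below.

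**Lemma 13** ([HL25, Lemma 4]). *Let $0<\gamma_0\le\gamma_1\le1$, $0\le\tau_0\le\tau_1$ and $0<\delta<1$. Consider the event over $\mathbf S\sim\mathcal D^m$ that some $\gamma\in[\gamma_0,\gamma_1]$ and $f\in\Delta(\mathcal H)$ satisfy $\mathcal L^\gamma_{\mathbf S}(f)\in[\tau_0,\tau_1]$ and*
$$\mathcal L_{\mathcal D}(f)\ge\tau_1+64\left(\sqrt{\frac{2\tau_1\ln(e/\delta)}m}+\frac{2\ln(e/\delta)}m\right).$$
*This event has probability at most $\delta\sup_{X\in\mathcal X^{2m}}\mathcal N_\infty(X,\Delta(\mathcal H),\gamma_0/2)$.*

*Proof of Corollary 5.* For $i\ge0$, take $[\gamma_0,\gamma_1]=[2^{-i-1},2^{-i}]$. By Corollary 2, the covering number in Lemma 13 is at most $e^{b_i}$, where
$$b_i=C_14^id\,\mathrm{Ln}\big(m/(4^id)\big)$$
and $C_1\ge1$ is universal.

Cover $[0,1]$ by $\lfloor m/b_i\rfloor+1\le2e^{b_i}$ intervals $[\tau_0,\tau_1]$ of length $b_i/m$. Apply Lemma 13 to each with failure parameter $\delta_i=\delta e^{-3b_i}/2$. The total failure probability over all $i$ and all intervals is at most
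$$\delta\sum_{i\ge0}e^{-b_i}\le\delta\sum_{i\ge0}e^{-4^i}\le\delta.$$

Given $\gamma$ and $f$, choose the intervals that contain $\gamma$ and $\mathcal L^\gamma_{\mathbf S}(f)$. Since $4^i\le\gamma^{-2}$, both $b_i/m$ and $\ln(e/\delta_i)/m$ are $O(\Lambda)$. Substituting $\tau_1\le\mathcal L^\gamma_{\mathbf S}(f)+b_i/m$ in the bound of Lemma 13 gives the result. ∎
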